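# The Price of Universality: Width and Sharpness Lower Bounds for Platonic Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

Ziyin, Xu and Chuang proved that deep linear networks minimizing the entropic loss of SGD learn the same representation from every linear view of their data, at essentially the smallest width that fits. We show how far this can extend to nonlinear networks under *any* training algorithm. A ReLU network fits $n$-bit parity with $n+1$ neurons, but perfect alignment across views requires width $\frac12\binom{n}{\lceil n/3\rceil}$, roughly $1.89^n$, at every depth. When $3\mid n$, a four-layer construction matches this within a factor of 12. Below exponential width, a two-layer network of width $w$ and sharpness $T$ has misalignment at least $n^2/(8wT^4)$, and both exponents of $w$ and $T$ are optimal. For product-unit networks we give a task that needs only $n$ neurons but has alignment at most $2w/2^n$. Minimizers of the entropic loss attain the best possible alignment on it within a factor $O(n)$.

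## 1 Introduction

Networks trained separately often develop similar hidden representations. The Platonic Representation Hypothesis (PRH) proposes that they approach a common one [3]. Ziyin, Xu and Chuang [1, Theorem 8] proved an exact version. Two deep linear networks, trained on arbitrary invertible linear views of one task, have the same hidden layers up to rotation and scale at the global minima of an entropic loss. The width only has to exceed the rank of the target, so universality costs no capacity. Ziyin and Chuang [2] leave open whether linearity is needed.

Arbitrary views are a strong demand. Some views are symmetries of the task, and a learner cannot detect that one has been applied. Its representation can then be universal only if it is invariant under all of them. We show that nonlinear networks pay heavily for this invariance.

**Contributions.** We:

1. Reduce the best alignment achievable by any training rule to a symmetry property of a single network (Section 3).
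2. Determine, up to a constant factor, the exponential width at which ReLU networks can be perfectly Platonic on parity, and prove an approximate version for deep networks (Section 4).
3. Prove a tradeoff between alignment, width and sharpness with optimal exponents, and give a task on which alignment is exponentially small. Both apply to minimizers of the entropic loss (Section 5).

The lower bounds do not depend on the optimizer, so higher-order entropic corrections, preconditioning and regularization cannot remove them. All proofs are in the appendix.

## 2 Related Work

**Limits of universality.** Ref. [2] lists ways to break the perfect PRH in linear networks, such as weight decay and gradient flow. Refs. [5, 6] show that a network's function does not determine its representation, while suitable selection rules can restore the link. These results concern particular procedures or the existence of unaligned solutions. To our knowledge, ours are the first lower bounds on the width that alignment requires under every procedure. Our approximate upper bounds use two known effects: kernels concentrate as width grows [7], and high-variance features can dominate an alignment score [8].

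**Task symmetry.** The closest idea is due to Bökman and Kahl [9]. They argue that if independent runs on flip-invariant data agree up to neuron permutations, then each run is nearly layerwise equivariant. Theorem 1 is a quantitative version for kernels. Runs have also been observed to select different group representations [10]. Refs. [9, 11, 12] study the conflict between symmetry and limited capacity, and Ref. [13] uses group averaging to bound what equivariant algorithms can learn.

**Symmetric computation.** Lower bounds that exploit symmetry are known for set architectures [14], parity formulas [15] and the permanent [16, 17]. Locating a degree between $n/3$ and $2n/3$ is a standard device in arithmetic complexity [18]. It does not apply directly here, because one ReLU can raise the degree from $1$ to $n$. Lemma 2 overcomes this obstacle.

## 3 Views and Task Symmetry

Let $y=f^*(x)+\epsilon$, where $\epsilon$ is independent noise with mean zero and variance $\sigma^2>0$. A *view* is an invertible matrix $M$, and $\mathcal D_M$ is the law of $(Mx,y)$. The symmetry group of the task is $G=\{M:\mathcal D_M=\mathcal D_I\}$. It is compact in our examples.

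**Definition 1.** A *training rule* assigns to each law $\mathcal D_M$ a probability distribution over the parameters $\theta$ of a fixed architecture.

The rule sees the data but is not told $M$. This covers SGD or Adam on i.i.d. samples, and any way of choosing a minimizer of a population objective.

We regard every hidden layer $h=(h_1,\dots,h_w)$ as a function of the underlying $x$, and write $\|h\|^2=\sum_j\mathbb E h_j^2$. Its centered kernel is the operator
$$K=\sum_j (h_j-\mathbb Eh_j)\otimes(h_j-\mathbb Eh_j)$$
on $L^2(x)$. We compare layers by centered kernel alignment [4] and by linear regression:
$$\mathrm{CKA}(h^A,h^B)=\frac{\langle K_A,K_B\rangle}{\|K_A\|_F\|K_B\|_F},\qquad \mathrm{res}(h^A\mid h^B)=\frac{\min_{W,c}\|h^A-Wh^B-c\|^2}{\operatorname{Tr}K_A}.$$
When a denominator vanishes, we set $\mathrm{CKA}=0$ or $\mathrm{res}=1$, respectively.

**Definition 2.** Run a rule independently on views $M$ and $M'$ to obtain networks $A$ and $B$. The *alignment* and *unexplained variance* of layer $l$ are
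$$\mathcal A_l=\inf_{M,M'}\mathbb E\,\mathrm{CKA}(h_l^A,h_l^B),\qquad \mathcal E_l=\sup_{M,M'}\mathbb E\,\mathrm{res}(h_l^A\mid h_l^B).$$

The perfect PRH of [1] implies $\mathcal A_l=1$ for all $l$. This in turn implies $\mathcal E_l=0$, since proportional kernels have the same range.

Let $(U_g\phi)(x)=\phi(gx)$, and define the Haar average $\Pi X=\int_G U_gXU_g^{-1}\,dg$. It is the orthogonal projection onto invariant operators, and it preserves positivity and trace. The *invariant fraction* of layer $l$ is $\iota_l(\theta)=\|\Pi K_l\|_F^2/\|K_l\|_F^2$. Here and in Theorem 1, $0/0$ is read as $0$.

**Theorem 1** (Views Force Symmetry). *Let $\theta,\theta'$ be independent outputs of a rule on the identity view, and let $V'$ be the orthogonal projector onto the range of $K_l(\theta')$. Then*
$$\mathcal A_l\le\mathbb E\,\iota_l(\theta),\qquad \mathcal E_l\ge1-\mathbb E\frac{\langle K_l(\theta),\Pi V'\rangle}{\operatorname{Tr}K_l(\theta)}.$$
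*Both bounds also hold when $\Pi$ averages over a closed subgroup of $G$. Conversely, for any fixed $\theta$, there is a rule that on every view returns the network $x\mapsto f_\theta(gx)$ with $g$ uniform in $G$. This rule has $\mathcal A_l=\iota_l(\theta)$ for all $l$.*

Finding the most Platonic rule therefore amounts to finding the most symmetric network that solves the task. In the lower bounds below, conditions on a rule's output refer only to the identity view.

## 4 Emergence of an Exponential Width Threshold

Let $x$ be uniform on $\{\pm1\}^n$ and write $\chi_I=\prod_{i\in I}x_i$. The target is the parity $\chi=\chi_{[n]}$. A linear bijection of the cube is a signed permutation, so $G$ consists of the signed permutations with an even number of sign changes. Our lower bounds use only these views, all of which are orthogonal.

A ReLU network of depth $D$ has $w$ neurons in each hidden layer:
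$$h_0=(Mx,1),\qquad h_l=(W_lh_{l-1})_+\quad(1\le l<D),\qquad f=W_Dh_{D-1}.$$
Biases in later layers cost one constant neuron.

Fitting parity is cheap. With $s=(n-\sum_ix_i)/2$,
$$\chi=1+\sum_{j=1}^n(-1)^j(8j-4)\left(s-j+\tfrac12\right)_+.\tag{1}$$
Indeed, the right side equals $1$ at $s=0$ and has slope $(-1)^s4s$ at each integer $s$, so it changes by $-2(-1)^s$ between $s$ and $s+1$. We call this network $\theta_0$, and extend it by zero neurons and identity layers when needed.

For an integer $1\le d\le n/2-1$, split each function as $\phi=\phi^{\rm lo}+\phi^{\rm mid}+\phi^{\rm hi}$. The three parts contain the Fourier levels $|I|\le d$, $\;d<|I|<n-d$, and $|I|\ge n-d$. Put $\mu_l=\|h_l^{\rm mid}\|/\|h_l\|$, with $\mu_l=0$ if $h_l=0$.

**Lemma 1** (Middle Levels Are Not Shared). *If $\beta:=2w/\binom n{d+1}<1$, then every rule satisfies*
$$\mathcal E_l\ge(1-\beta)\,\mathbb E\mu_l^2,\qquad 1-\mathcal A_l\ge\frac{1-\beta}{w}\,\mathbb E\mu_l^4.$$

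A narrow Platonic network must thus avoid the middle levels. It might still hope to jump over them, since the top levels contain few functions. The next lemma shows that a ReLU cannot make this jump.

**Lemma 2** (No Jumps). *Let $3d<n$. If $p$ has degree at most $d$ and $(p_+)^{\rm mid}=0$, then $p_+$ has degree at most $d$.*

**Theorem 2** (Platonic Width of Parity). *Let $n\ge4$.*

1. *Suppose a rule has $\mathcal E_l=0$ in every hidden layer, and $\langle f,\chi\rangle\ne0$ with positive probability. Then, at any depth,*
$$w\ge\frac12\binom n{\lceil n/3\rceil}.$$
2. *If $3\mid n$, $D\ge4$ and $w\ge6\binom n{n/3}$, then some rule fits $\chi$ exactly on every view and has $\mathcal A_l=1$ in every hidden layer.*

Part 1 places no bound on the weights and asks for very little. The network only has to correlate with the target, and the layers of two runs only have to be affine images of each other. Matching different layers does not help much either. If each neuron of $A$ may be decoded from all neurons of $B$, the same proof bounds their total number.

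**Polynomial networks.** Ref. [1] also considers polynomial activations. For an activation of degree $q\ge2$ and $n\ge q+2$, part 1 holds with $\lceil n/(q+1)\rceil$ in place of $\lceil n/3\rceil$.

**Approximate alignment.** The obstruction is stable when the product of the layer norms is controlled.

**Theorem 3** (Misalignment Floor). *Suppose a rule almost surely returns a network with $\langle f,\chi\rangle\ge\frac12$ and $\prod_l\|W_l\|_{\rm op}\le R$. Let $d\ge1$ satisfy $4d<n$ and $\binom n{d+1}\ge4w$. Then*
$$\sum_l\mathcal E_l\ge\frac{\mu_*^2}2,\qquad \sum_l(1-\mathcal A_l)\ge\frac{\mu_*^4}{2w},\qquad\text{where }\ \mu_*=\frac1{8\cdot9^{D+d}(n+1)R^2}.$$

If $w=2^{o(n)}$, the least admissible $d$ is $o(n)$. Either $d=1$ or $(n/d)^d\le\binom nd<4w$, so $9^d=O(w^{o(1)})$. For fixed depth and $R=n^{O(1)}$, we obtain
$$\max_l\mathcal E_l\ge n^{-O(1)}w^{-o(1)},\qquad\max_l(1-\mathcal A_l)\ge n^{-O(1)}w^{-1-o(1)}.\tag{2}$$
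The floor for CKA falls like $1/w$, a rate attained in Appendix A.6. The floor for the unexplained variance barely moves with width.

## 5 Implications

For batch size $b$, the entropic loss of [1] is
$$F(\theta)=\mathbb E(f-y)^2+\gamma\|\theta\|^2+S(\theta),\qquad S(\theta)=\frac\eta4\,\mathbb E\Big\|\frac1b\sum_{i=1}^b\nabla_\theta\big(f(x^{(i)})-y^{(i)}\big)^2\Big\|^2.$$
Define the sharpness $T=2\,\mathbb E\|\nabla_\theta f\|^2$, taking the ReLU derivative at zero to be zero. Away from kinks, $f$ is locally affine in each single parameter, so $T$ is the Hessian trace used in [1]. Taking the variance over the label noise, conditionally on the inputs, gives
$$S\ge\kappa T/2,\qquad\kappa:=\eta\sigma^2/b,\tag{3}$$
with equality when $f=f^*$.

### 5.1 Alignment Costs Sharpness

Ref. [1] conjectures that sharpening and alignment share a cause. On parity, we can prove that very accurate alignment forces high sharpness.

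**Theorem 4** (Alignment–Sharpness Tradeoff). *Let $D=2$ and $n\ge514$.*

1. *Let $w\le2^{n/100}$. If a rule almost surely returns a network with $\langle f,\chi\rangle\ge\frac12$ and $T\le t$, then*
$$1-\mathcal A_1\ge\frac{n^2}{8wt^4},\qquad\mathcal E_1\ge\frac n{4t^2}.$$
2. *There is an absolute constant $C$ such that, for all $w\ge4n$ and $t\ge n^C$, some rule fits $\chi$ exactly, has $T\le t$ on the identity view, and satisfies*
$$1-\mathcal A_1\le\frac{n^C}{wt^4},\qquad\mathcal E_1\le\frac{n^C}{t^2}.$$

All exponents of $w$ and $t$ are therefore optimal. In particular, the best unexplained variance is independent of width, up to powers of $n$, over an exponentially long range. The upper bound adds large invariant features that the output ignores. This also shows why an approximate lower bound needs some control of sharpness or norm.

### 5.2 Minimizers of the Entropic Loss

The entropic loss supplies that control automatically.

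**Theorem 5** (Entropic Minimizers Are Not Platonic). *Fix $D\ge2$. There is a constant $C$ with the following property. Let $n+1\le w=2^{o(n)}$ and $0<\max(\gamma,\kappa)\le n^{-C}$, and suppose that $D=2$ or $\gamma\ge\kappa$. Then (2) holds on parity for every rule whose outputs satisfy $F(\theta)\le F(\theta_0)$. In particular, it holds for every choice of global minimizers of $F$.*

These floors are inverse-polynomial. With multiplicative neurons, alignment can vanish almost entirely. Let $x_1,\dots,x_n$ be independent standard Gaussians in $\mathbb R^2$, identified with $z_1,\dots,z_n\in\mathbb C$. Views now act blockwise, as $M=\mathrm{diag}(M_1,\dots,M_n)$. The target and the network are
$$f^*=\operatorname{Re}(z_1\cdots z_n),\qquad f=\sum_{j=1}^wc_jh_j,\qquad h_j=\prod_{i=1}^n a_{ji}^\top M_ix_i.$$
As in [1], an entropic minimizer at $\gamma=0$, $\eta=0^+$ is a minimizer of $S$ among exact fits.

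**Theorem 6** (Exponentially Small Alignment). *Let $n\ge2$. Width $n$ suffices to fit $f^*$, but every rule satisfies*
$$\mathcal A_1\le\frac{2w}{2^n},\qquad\mathcal E_1\ge1-\frac{2w}{2^n}.$$
*If $n\mid w$, some rule returns an entropic minimizer on every view and has $\mathcal A_1\ge w/(w+n2^n)$.*

Up to a factor $O(n)$, the best alignment grows linearly with width long after the loss has reached its minimum. Entropic minimizers can be nearly as aligned as any networks of their size, and still be almost orthogonal.

## 6 Conclusion

The perfect PRH of [1] holds at essentially minimal width. No analogue covering all tasks can hold for ReLU, polynomial or product-unit networks without an exponential increase in width. For ReLU networks on parity, we found the threshold up to a constant, and for two layers we found the optimal tradeoff with sharpness at subexponential width.

These are worst-case results, and they do not exclude perfect alignment on other nonlinear tasks. They concern population objectives or independently sampled runs, since a shared finite sample could break the symmetry. We have not optimized the powers of $n$ and $R$. The sharpness tradeoff for deeper networks and the case of activations such as tanh are not settled here.

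## A Theory

We use three classical results.

- **Baranyai [19].** The $k$-subsets of $[3k]$ can be partitioned into triples, each of which partitions $[3k]$.
- **Bonami [20].** A function $\phi$ of degree at most $r$ on the cube satisfies $\|\phi\|_4\le3^{r/2}\|\phi\|_2$.
- **Erdős [21].** If $|c_1|,\dots,|c_r|\ge c>0$ and the $x_i$ are independent uniform signs, then $\sum_ic_ix_i$ lies in any given half-open interval of length $2c$ with probability at most $2^{-r}\binom r{\lfloor r/2\rfloor}\le r^{-1/2}$.

### A.1 Proof of Theorem 1

Train $A$ on the identity view and $B$ on a view $g\in G$. The data laws coincide, so the parameters are distributed as $(\theta,\theta')$. As a function of $x$, network $B$ has kernel $U_gK_l(\theta')U_g^{-1}$.

Write $\hat K=K_l/\|K_l\|_F$. The expected CKA, averaged over $g$, is
$$\langle\mathbb E\hat K,\Pi\,\mathbb E\hat K\rangle=\|\mathbb E\,\Pi\hat K\|_F^2\le\mathbb E\,\iota_l(\theta).$$
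The regression residual is $1-\langle K_l(\theta),U_gV'U_g^{-1}\rangle/\operatorname{Tr}K_l(\theta)$, and averaging over $g$ gives the second bound. The same argument works for a closed subgroup.

For the converse, fix for each data law one view $\hat M$ that produces it. If the true view is $M$, then $\hat M^{-1}M\in G$. Draw $g$ uniformly from $G$ and compose the first layer of $\theta$ with $g\hat M^{-1}$. The resulting network evaluates $\theta$ at $g\hat M^{-1}Mx$, and $g\hat M^{-1}M$ is uniform in $G$. Two independent runs thus have expected CKA $\|\Pi\hat K\|_F^2$ on every pair of views. ∎

### A.2 Proof of Lemma 1

Let $P$ be the projector onto the middle levels. It commutes with every $U_g$.

Take any $X\succeq0$. Two characters $\chi_I,\chi_{I'}$ transform identically under all even sign changes only if $I'\in\{I,I^c\}$. Hence $\Pi X$ is block diagonal in the Fourier basis, with $2\times2$ blocks $\{I,I^c\}$. In particular, it commutes with $P$.

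Permutation invariance makes the diagonal of $\Pi X$ constant on each level. Each middle diagonal entry is therefore at most $\operatorname{Tr}(PXP)/\binom n{d+1}$. A positive semidefinite block has norm at most its trace, so
$$\|P(\Pi X)P\|_{\rm op}\le\frac\beta w\operatorname{Tr}(PXP).\tag{4}$$

Write $K=K_l(\theta)$ and $\tau=\operatorname{Tr}(PKP)=\|h_l^{\rm mid}\|^2$. Note that $\|K\|_F\le\operatorname{Tr}K\le\|h_l\|^2$.

Since $\Pi V'\preceq I$ and $\operatorname{Tr}V'\le w$, inequality (4) gives $I-\Pi V'\succeq(1-\beta)P$. Thus $\operatorname{Tr}K-\langle K,\Pi V'\rangle\ge(1-\beta)\tau$, and Theorem 1 gives the bound on $\mathcal E_l$.

Next, $PKP$ has rank at most $w$, so $\|PKP\|_F^2\ge\tau^2/w$. By (4), $\|\Pi(PKP)\|_F^2\le\beta\tau^2/w$. Therefore
$$\|K-\Pi K\|_F^2\ge\|PKP-\Pi(PKP)\|_F^2\ge(1-\beta)\tau^2/w.$$
Divide by $\|K\|_F^2$ and apply Theorem 1. ∎

### A.3 Proof of Lemma 2

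The function $|p|=2p_+-p$ has no middle part. So $|p|=u+\chi v$, where $u$ and $v$ have degree at most $d$. Because $3d<n$, every product of at most three factors from $\{p,u,v\}$ is orthogonal to $\chi$. Hence
$$0=\mathbb E[\chi vp^2]=\mathbb E[\chi v(u+\chi v)^2]=2\,\mathbb E[uv^2].$$
It follows that
$$\mathbb E\big[|p|v^2\big]=\mathbb E[uv^2]+\mathbb E[\chi v^3]=0.$$
The integrand is nonnegative, so $|p|v=0$ everywhere. Finally,
$$\mathbb Ev^2=\mathbb E\big[\chi v|p|\big]-\mathbb E[\chi vu]=0.$$
Thus $p_+=(p+u)/2$ has degree at most $d$. ∎

### A.4 Proof of Theorem 2

**Lower bound.** Set $d=\lceil n/3\rceil-1$ and suppose that $w<\frac12\binom n{d+1}$. By Lemma 1, almost surely no neuron has a middle part.

The input has degree $1\le d$. If one layer has degree at most $d$, so do the next preactivations, and Lemma 2 gives the same for the next layer. Hence $\deg f\le d<n$ and $\langle f,\chi\rangle=0$ almost surely, a contradiction.

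For an activation of degree $q$, take $d=\lceil n/(q+1)\rceil-1$. A neuron whose preactivation has degree at most $d$ has degree at most $qd<n-d$, so it has no high part. This replaces Lemma 2.

**Upper bound.** Let $\phi_1,\dots,\phi_r$ be $\pm1$-valued functions that lie, together with $1$, in the span of a layer. The *gadget* on these functions consists of the $2^r$ neurons
$$\Big(\sum_is_i\phi_i-r+1\Big)_+=\prod_i\frac{1+s_i\phi_i}2,\qquad s\in\{\pm1\}^r.$$
Its span contains $1$ and all products of the $\phi_i$. Its uncentered kernel is $\prod_i\frac12\big(1+\phi_i(x)\phi_i(x')\big)$.

Put $k=n/3\ge2$, $m=\lceil k/2\rceil$, $N=\binom nk$ and $\zeta=(x_ix_i')_{i\le n}$. We make the kernel of each layer a symmetric function of $\zeta$, which makes it $G$-invariant before and after centering. For counting, note that $\binom n{j+1}\ge2\binom nj$ when $j<k$.

*Layer 1.* Use the gadget on $(x_i)_{i\in I}$ for every $m$-set $I$. The kernel is symmetric, and the span contains every $\chi_I$ with $|I|\le m$. The width is $2^m\binom nm\le2^{2m-k}N\le2N$.

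*Layer 2.* Split each $k$-set $I$ in one way into sets $I',I''$ of sizes $m$ and $k-m$, and use the gadget on $(\chi_{I'},\chi_{I''})$. The kernel so far is
$$\frac14\sum_{|I|=k}(1+\chi_{I'}+\chi_{I''}+\chi_I)(\zeta).$$
For each set $L$ of size $m$ or $k-m$, add a rescaled gadget on $\chi_L$. It contributes $c_L(1+\chi_L(\zeta))$ for any chosen $c_L\ge0$. Choose these constants so that the total coefficient of $\chi_L$ depends only on $|L|$. The kernel is now symmetric, and the span contains all of level $k$. The width is at most $4N+2(\frac12+\frac14)N\le6N$.

*Layer 3.* Use the gadget on $(\chi_I,\chi_{I'},\chi_{I''})$ for each of Baranyai's $N/3$ triples. Since $\chi_I\chi_{I'}\chi_{I''}=\chi$, the kernel is
$$\frac{1+\chi(\zeta)}8\Big(\frac N3+\sum_{|I|=k}\chi_I(\zeta)\Big).$$
It is symmetric, the span contains $\chi$, and the width is $8N/3$.

Any further hidden layers copy layer 3, and the output layer reads off $\chi$. Every $\iota_l$ equals $1$, so Theorem 1 supplies the rule. ∎

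### A.5 Proof of Theorem 3

We first prove a stable form of Lemma 2.

**Lemma 3.** *Let $4d<n$. For any real function $z$ on the cube, put $h=z_+$ and $\nu=\|h^{\rm mid}\|+\|z^{\rm mid}\|$. Then*
$$\|h^{\rm hi}\|\le3\|z^{\rm hi}\|+5\cdot3^d\sqrt{\nu\|z\|}.$$

*Proof.* **Step 1: a high-level function has a large negative part.** Let $\mathsf A$ average a function over the $n$ neighbors of a point. It is a contraction that preserves nonnegativity, and its eigenvalue on level $j$ is $1-2j/n$. If $\psi=\psi^{\rm hi}$ and $\psi=\psi_+-\psi_-$, then
$$\tfrac12\|\psi\|^2\le-\langle\psi,\mathsf A\psi\rangle\le2\langle\psi_+,\mathsf A\psi_-\rangle\le2\|\psi\|\,\|\psi_-\|.$$
So $\|\psi\|\le4\|\psi_-\|$.

**Step 2: reversing the high part.** Set $p=z-z^{\rm mid}$, $e=|p|^{\rm mid}$ and $a=|p|-e$. Both $p$ and $a$ have the form $u+\chi v$ with $u,v$ of degree at most $d$. Let $\bar p$ and $\bar a$ be the corresponding functions $u-\chi v$. Expanding the squares gives
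$$\phi:=a^2-p^2=\phi_0+\chi\phi_1,\qquad\bar a^2-\bar p^2=\phi_0-\chi\phi_1,$$
where $\phi_0,\phi_1$ have degree at most $2d$. Since $4d<n$, the functions $\phi_0$ and $\chi\phi_1$ are orthogonal. The two displayed functions therefore have equal $L^2$ norms.

Bonami's inequality gives $\|\phi\|_4\le3^d(\|\phi_0\|+\|\phi_1\|)\le\sqrt2\,3^d\|\phi\|_2$. Hölder's inequality $\|\phi\|_2^3\le\|\phi\|_1\|\phi\|_4^2$ then gives $\|\phi\|_2\le2\cdot9^d\|\phi\|_1$. Also $\phi=-e(a+|p|)$, so $\|\phi\|_1\le2\|e\|\|z\|$.

Let $\delta=|\bar a|-|\bar p|$. Pointwise $\delta^2\le|\bar a^2-\bar p^2|$, and so
$$\|\delta\|^2\le\|\phi\|_2\le4\cdot9^d\|e\|\|z\|.$$

**Step 3: bounding the high part.** Pointwise,
$$2a^{\rm hi}=a-\bar a\ge|p|-|\bar p|-e-\delta\ge-2|z^{\rm hi}|-|e|-|\delta|.$$
Step 1 and $\|e\|\le\|z\|$ give
$$\|a^{\rm hi}\|\le4\|z^{\rm hi}\|+2\|e\|+2\|\delta\|\le4\|z^{\rm hi}\|+6\cdot3^d\sqrt{\|e\|\|z\|}.$$
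Finally, $|z|=2h-z$ and $\big||z|-|p|\big|\le|z^{\rm mid}|$. These imply $\|e\|\le2\nu$ and
$$2\|h^{\rm hi}\|\le\|z^{\rm hi}\|+\|a^{\rm hi}\|+\|z^{\rm mid}\|.$$
The claim follows from $\|z^{\rm mid}\|\le\sqrt{\nu\|z\|}$ and $3\sqrt2+\frac12<5$. ∎

By Minkowski's inequality and Cauchy–Schwarz over neurons, Lemma 3 also holds for vector-valued $z$.

Fix an output of the rule. Let $z_l=W_lh_{l-1}$, $\;N_l=\sqrt{n+1}\prod_{i\le l}\|W_i\|_{\rm op}$ and $\mu=\max_l\mu_l$. Then $\|z_l\|$ and $\|h_l\|$ are at most $N_l$, and their middle parts have norm at most $\mu N_l$. By Lemma 3, the ratios $\alpha_l=\|h_l^{\rm hi}\|/N_l$ satisfy
$$\alpha_0=0,\qquad\alpha_l\le3\alpha_{l-1}+5\cdot3^d\sqrt{2\mu}.$$
Thus $\alpha_{D-1}\le3^{D+d}\sqrt{2\mu}$. Since $\frac12\le\langle f,\chi\rangle\le N_D\alpha_{D-1}$, we get $\mu\ge\mu_*$. Summing Lemma 1 over the layers, with $\beta\le\frac12$, proves the theorem. ∎

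### A.6 Proof of Theorem 4

Set $d=\lfloor(n-2)/512\rfloor\ge1$. Then $(n-1)/512\le d+1\le n/256$, so
$$\binom n{d+1}\ge256^{d+1}\ge2^{(n-1)/64}\ge4\cdot2^{n/100}.$$
In part 1, Lemma 1 therefore applies with $\beta\le\frac12$.

**Lemma 4.** *For this $d$, if $p$ is affine and $h=p_+$, then $\langle h,\chi\rangle^2\le8\Pr(p>0)\,\|h^{\rm mid}\|^2$.*

*Proof.* Write $p=c_0+\sum_ic_ix_i$, ordered so that $|c_1|\le\dots\le|c_n|$. If $c_1=0$, then $\langle h,\chi\rangle=0$. Otherwise, define
$$u(x_3,\dots,x_n)=\mathbb E_{x_1,x_2}[x_1x_2h],\qquad\text{so that}\quad\hat u(I)=\hat h(I\cup\{1,2\}).$$
Outside the slab $Z=\{|c_0+\sum_{i\ge3}c_ix_i|<2|c_2|\}$, the function $h$ is affine in $(x_1,x_2)$. So $u$ is supported in $Z$.

By Erdős's bound, applied to two intervals, $Z$ has density at most $2/\sqrt{256}=1/8$ in every subcube with 256 free coordinates. Let $v$ be any function supported in $Z$, and let $\mathbb E_J$ average over a set $J$ of 256 coordinates. Cauchy–Schwarz on each subcube gives
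$$\sum_{I\cap J=\emptyset}\hat v(I)^2=\|\mathbb E_Jv\|^2\le\|v\|^2/8.$$
A uniformly random $J$ misses any given set of size at most $d$ with probability at least $1-256d/(n-2)\ge\frac12$. So the levels up to $d$ carry at most a quarter of $\|v\|^2$.

Apply this to $v=u$ and to $v=x_3\cdots x_n\,u$. At least half of $\|u\|^2$ then lies on the levels $d<|I|<n-2-d$. These correspond to middle levels of $h$, so $\|u\|^2\le2\|h^{\rm mid}\|^2$. Finally,
$$\langle h,\chi\rangle^2=\langle u,x_3\cdots x_n\rangle^2\le\Pr(u\ne0)\|u\|^2\le4\Pr(p>0)\|u\|^2.\qquad∎$$

**Lower bound.** Write $f=\sum_ja_j(p_j)_+$ and $Q=\sum_ja_j^2\Pr(p_j>0)$. For the hidden layer $h$,
$$T=2\|h\|^2+2(n+1)Q\ge4\sqrt{(n+1)Q}\,\|h\|.$$
Lemma 4 and Cauchy–Schwarz give $\frac12\le\langle f,\chi\rangle\le\sqrt{8Q}\,\|h^{\rm mid}\|$. Hence
$$\mu_1^2\ge\frac1{32\,Q\|h\|^2}\ge\frac{n}{2t^2}.$$
Both inequalities now follow from Lemma 1.

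**Upper bound.** Let $h^0$, $a^0$ and $K_0$ be the hidden layer, output weights and kernel of network (1). Its weights and $H=\|h^0\|^2$ are $n^{O(1)}$.

Take $\lambda\ge1$, $\;m=\lfloor(w-2n)/(n+1)\rfloor\ge w/(8n)$, and $g_1,\dots,g_m\in G$. Use the following neurons:

- for each $r\le m$, the block $(m\lambda)^{-1/2}h^0(g_rx)$, with output weights $(\lambda/m)^{1/2}a^0$;
- the $2n$ neurons $\sqrt\lambda\,(\pm x_i)_+$, with zero output weights.

This network computes $\chi$, and both $T$ and $\|W_1\|_{\rm op}\|W_2\|_{\rm op}$ are at most $n^{c}\lambda$ for an absolute constant $c$.

The second group has the invariant kernel $\frac\lambda2\sum_ix_i\otimes x_i$. So $\|K\|_F^2\ge n\lambda^2/4$ and $\operatorname{Tr}K\ge n\lambda/2$. For independent uniform $g_r$,
$$\mathbb E\|K-\Pi K\|_F^2\le\frac{\|K_0\|_F^2}{m\lambda^2}\le\frac{H^2}{m\lambda^2}.$$
Fix a choice that satisfies this bound. The rule of Theorem 1 then has $1-\mathcal A_1\le32H^2/(w\lambda^4)$.

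Every run spans all affine functions, so only the first group contributes to the regression residual. Its total variance is at most $H/\lambda$, giving $\mathcal E_1\le2H/(n\lambda^2)$. Taking $\lambda=t/n^c$ proves part 2. ∎

With $\lambda=1$ and identity layers appended, the same construction attains the rate $n^{O(1)}/w$ in (2) at every depth.

### A.7 Proof of Theorem 5

For fixed $D$, there is a constant $c$ with $\|\theta_0\|^2+T(\theta_0)/2\le n^c$. Let $\xi=\max(\gamma,\kappa)$. By (3), the assumption $F(\theta)\le F(\theta_0)$ implies
$$\|f-\chi\|^2+\gamma\|\theta\|^2+\kappa T(\theta)/2\le\xi n^c.$$
For $C$ large enough the right side is at most $\frac14$, so $\langle f,\chi\rangle\ge\frac12$.

If $\gamma\ge\kappa$, then $\|\theta\|^2\le n^c$, and Theorem 3 applies with $R=n^{cD/2}$. Otherwise $D=2$ and $T\le2n^c$, and Theorem 4 applies. ∎

### A.8 Proof of Theorem 6

**Exact fit.** With $\omega=e^{\mathrm i\pi/n}$,
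$$\operatorname{Re}(z_1\cdots z_n)=\frac{2^{n-1}}n\sum_{j=0}^{n-1}(-1)^j\prod_{i=1}^n\operatorname{Re}(\omega^{-j}z_i).\tag{5}$$
This identity is used in quantum state estimation [22]. To check it, expand each real part. A monomial with $r$ conjugated factors acquires the factor $\sum_je^{2\pi\mathrm ijr/n}$, which is $n$ for $r\in\{0,n\}$ and zero otherwise. Each of the $n$ product neurons in (5) has norm one.

**Bound for every rule.** All neurons lie in the $2^n$-dimensional space of functions that are linear in each block, and they have mean zero. The complexification of this space has an orthonormal basis $e_s$, $s\in\{\pm1\}^n$, in which the $i$-th factor is $z_i/\sqrt2$ or $\bar z_i/\sqrt2$ according to $s_i$.

A real linear form gives equal weight to $z_i$ and $\bar z_i$. So every product neuron $h_j$ satisfies
$$|\langle h_j,e_s\rangle|^2=2^{-n}\|h_j\|^2\qquad\text{for all }s.$$

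The group $G$ contains the torus of rotations $z_i\mapsto e^{\mathrm i\varphi_i}z_i$ with $\sum_i\varphi_i=0$. Let $\Pi_0$ average over this torus. It preserves diagonal entries and removes the $(s,s')$ entry of an operator unless $s-s'$ is a multiple of $\mathbf 1$. The only off-diagonal entries left join $\mathbf 1$ and $-\mathbf 1$. For $X\succeq0$, it follows that $\Pi_0X\preceq2\operatorname{diag}(X)$, and hence
$$\langle K,\Pi_0X\rangle\le2^{1-n}\operatorname{Tr}K\operatorname{Tr}X.$$
Take $X=K$ and use $(\operatorname{Tr}K)^2\le w\|K\|_F^2$. Then take $X=V'$ and use $\operatorname{Tr}V'\le w$. Theorem 1 gives the two bounds.

**Entropic minimizers.** Put $v_{ji}=M_i^\top a_{ji}$ and $\lambda_j=|c_j|\prod_i\|v_{ji}\|$. By (3), among exact fits the entropy is proportional to
$$\mathbb E\|\nabla_\theta f\|^2=\sum_j\Big[\prod_i\|v_{ji}\|^2+c_j^2\sum_i\|M_i\|_F^2\prod_{i'\ne i}\|v_{ji'}\|^2\Big].$$
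The AM–GM inequality on the $n+1$ terms in each bracket gives
$$\mathbb E\|\nabla_\theta f\|^2\ge(n+1)\prod_i\|M_i\|_F^{2/(n+1)}\sum_j\lambda_j^{2n/(n+1)},$$
with equality when $\|v_{ji}\|=|c_j|\,\|M_i\|_F$ for all $i,j$.

Viewing $v_i\in\mathbb R^2$ as complex numbers, we have $\langle f^*,\prod_iv_i^\top x_i\rangle=\operatorname{Re}\prod_iv_i$. Every exact fit therefore satisfies $\sum_j\lambda_j\ge\|f^*\|^2=2^{n-1}$. By convexity, an exact fit is an entropic minimizer if it has all $\lambda_j=2^{n-1}/w$ and attains equality in AM–GM.

For $w=mn$, average $m$ copies of (5), transformed by any $g_1,\dots,g_m\in G$. This is an exact fit with all $\lambda_j=2^{n-1}/w$. Rescale the factors within each neuron to attain equality in AM–GM. The rescaling depends only on the data law, since $\|M_i\|_F^2=\mathbb E\|M_ix_i\|^2$. It multiplies all neurons by one common factor, so it does not affect CKA.

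Up to that factor, $K=\sum_rU_{g_r}K_0U_{g_r}^{-1}$, where $K_0$ is the kernel of (5). We have $\|K_0\|_F\le\operatorname{Tr}K_0=n$. Since $\Pi K=m\,\Pi K_0$ has rank at most $2^n$,
$$\|\Pi K\|_F^2\ge m^2n^22^{-n}.$$
For independent uniform $g_r$, $\;\mathbb E\|K-\Pi K\|_F^2\le mn^2$. Some choice therefore has
$$\iota_1\ge\frac m{m+2^n}=\frac w{w+n2^n}.$$
The rule of Theorem 1, followed by the rescaling above, returns an entropic minimizer on every view and has at least this alignment. ∎
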